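# Data, time and bag size in large-margin multiple-instance classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider multiple-instance (MI) classification with margin $\gamma$ and bags of at most $m$ instances. A search over hyperplanes learns from few bags in time $m^{O(1/\gamma^2)}$. The convex normalized set kernel takes time $m^{O(1/\sqrt\gamma)}$ and uses as many bags. We show that both are essentially optimal in the statistical query model, whatever kind of classifier the learner outputs. The lower bounds hold for small margins, large bags and dimension at least $\gamma^{-2}\log m$. Every such learner needs $m^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$ queries or inverse tolerance. If its tolerance is a fixed inverse polynomial in $m$, it needs $m^{\Omega(1/\gamma^2)}$ queries, with a constant depending on that polynomial. Assuming near-exponential hardness of learning with errors, no algorithm of any kind improves the exponent $\gamma^{-1/2}$ to $\gamma^{-1/2+\eta}$. We also give a learner that interpolates between the two methods. Between the two ends, our upper and lower bounds do not match.

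**Keywords** Multiple-instance learning · Set kernels · Statistical queries · Margin

## 1 Introduction

A pathologist labels a whole slide, although the evidence may lie in one of its many thousands of patches. The slide is a *bag* of *instances*, and it is positive exactly when some instance is positive. This is the multiple-instance (MI) problem of Dietterich et al. (1997). Large bags are statistically cheap, since the number of bags needed grows only polylogarithmically with their size (Sabato and Tishby 2012). We ask what they cost computationally.

Doran and Ray (2014) proved that no MI support vector machine (SVM) is at once convex, sound and complete. The last two properties say that the zero-loss solutions correspond exactly to the instance hyperplanes that fit the bags. Methods such as MI-SVM (Andrews et al. 2003) give up convexity. The normalized set kernel (NSK) of Gärtner et al. (2002) gives up soundness, and was among the best bag classifiers in their experiments. This leaves two questions. How much can a learner gain by abandoning hyperplanes? And could an entirely different method beat both families?

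We answer these questions for margin $\gamma$ and arbitrary dependence within bags. The quantity of interest is the exponent of the bag size $m$ in the cost of learning. Our main theorem concerns statistical query (SQ) learners, which access the data through approximate averages. For small $\gamma$, large $m$ and sufficient dimension, it gives the following picture.

* With a fixed polynomial amount of data, measured by the accuracy of the averages, the best exponent is $\Theta(1/\gamma^2)$. A hyperplane search attains it. Abandoning soundness gains at most a constant factor in the exponent.
* With unlimited data, the best exponent is $1/\sqrt\gamma$ up to a factor $O(\log(1/\gamma))$. The NSK attains it.

Under a lattice assumption, we extend the second statement to all algorithms, with the loss of an arbitrarily small power of $\gamma$.

Earlier hardness results for MI data either require the output to be a hyperplane (Diochnos et al. 2012; Doran and Ray 2014) or make no margin assumption (Auer et al. 1997). Goel and Klivans (2019) gave a kernel learner for MI halfspaces with a margin. Klivans and Sherstov (2007, 2009) and Tiegel (2024) proved SQ and cryptographic lower bounds for the related class of intersections of halfspaces. In those constructions the margin shrinks as halfspaces are added, so they leave open a running time of $f(\gamma)\,\mathrm{poly}(m)$. Our main construction keeps the margin fixed while $m\to\infty$.

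Lower bounds on feature maps, such as those of Bun and Juvekar (2026), do not settle these questions either. Adaptive SQ learners can outperform polynomial approximation methods (Diakonikolas et al. 2025).

## 2 Margins, learners and statistical queries

Instances lie in the unit ball of $\mathbb R^d$. A bag is a nonempty set of at most $m$ instances, where $m\ge2$. A hyperplane has score $a(x)=\langle w,x\rangle+w_0$, with $\|w\|\le1$ and $|w_0|\le1$. Throughout, $0<\gamma\le1$ and $\log$ is to base 2.

**Definition 1 (Margin)** A distribution on labeled bags $(B,Y)$, with $Y\in\{\pm1\}$, has *margin* $\gamma$ if some hyperplane satisfies $Y\max_{x\in B}a(x)\ge\gamma$ almost surely. The margin is *strong* if, in addition, $|a(x)|\ge\gamma$ for every instance.

These are normalized forms of consistency and strong consistency in Doran and Ray (2014). A *learner* is given $d,m,\gamma,\epsilon$. For every distribution of margin $\gamma$, it must output a bag classifier of error at most $\epsilon$ with probability at least $2/3$. The classifier need not come from a hyperplane.

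**Definition 2 (SQ learner; Kearns 1998)** An SQ learner with *tolerance* $\tau$ adaptively chooses functions $\phi(B,Y)\in[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb E\phi$. Its computation between queries is unrestricted.

Estimating $N$ expectations to accuracy $\tau$ takes about $\tau^{-2}\log N$ bags. Tolerance therefore measures data, while the number of queries is a lower bound on time. Table 1 summarizes our results.

**Table 1** The exponent of $m$ in the cost of learning to constant error. The lower bounds are for SQ learners, under the conditions of Theorem 1

| Bags or inverse tolerance | Upper bound | Lower bound |
|---|---|---|
| $m^{O(1)}$ | $O(\gamma^{-2})$ | $\Omega(\gamma^{-2})$ |
| $m^{O(b)}$, intermediate $b$ | $O\big(\gamma^{-2}b^{-3}\log^4(2/\gamma)\big)$ | $\Omega\big(\gamma^{-1}b^{-1}/\log^2(2b)\big)$ |
| Unrestricted | $O(\gamma^{-1/2})$ | $\Omega\big(\gamma^{-1/2}/\log(1/\gamma)\big)$ |

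## 3 Analysis of three MI learners

The first two learners use known techniques: a lucky Gaussian guess, as in Alman et al. (2026), and Chebyshev polynomials, as in Klivans and Servedio (2008). The third combines them.

### 3.1 Instance-based search

**Lemma 1** *Let $0<\rho,\delta\le1$ and $\sigma^2=\rho^2/(4\ln(4m/\delta))$. Draw $(w',w_0')\sim\mathcal N(0,\sigma^2I)$, with score $a'$. With probability at least $\frac14(\delta/4m)^{8/\rho^2}$,*

$$\Pr_B\big[\exists x\in B:\ |a'(x)-a(x)|\ge\rho\big]\le\delta. \tag{1}$$

*Proof* First draw from $\mathcal N(\theta,\sigma^2I)$ instead, where $\theta=(w,w_0)$. Then $a'(x)-a(x)$ is a centered Gaussian of variance at most $2\sigma^2$. Each instance fails with probability at most $\delta/(2m)$, so (1) holds with probability at least $1/2$ by Markov's inequality.

The likelihood ratio of the two Gaussians has second moment $e^{\|\theta\|^2/\sigma^2}\le(4m/\delta)^{8/\rho^2}$. The Cauchy–Schwarz inequality gives the claim. □

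**Hyperplane search (nonconvex)** Take $\rho=\gamma$ and $\delta=\epsilon/2$. A guess satisfying (1) has error at most $\epsilon/2$. Draw $(m/\epsilon)^{O(1/\gamma^2)}$ guesses, estimate the error of each to within $\epsilon/4$, and keep the best. This is an SQ learner with tolerance $\Theta(\epsilon)$. It needs only $O(\gamma^{-2}\epsilon^{-2}\log(m/\epsilon))$ bags.

### 3.2 Set-based kernels

The NSK with averaging normalization and degree $p$ is

$$k(B,B')=\frac1{|B||B'|}\sum_{x\in B}\sum_{x'\in B'}\Big(\frac{1+\langle x,x'\rangle}2\Big)^p.$$

Its feature map $\Phi$ has norm at most 1. Set $\Phi(\emptyset)=0$.

**Proposition 1** *Let $\gamma\le\rho\le1$, $r=\lceil(2+\log m)\sqrt{\rho/\gamma}\,\rceil$ and $p=2r$. There is a vector $F$ with $\|F\|\le(13/\rho)^p$ and the following property. Suppose $(B,Y)$ satisfies the margin condition. Suppose $B'\subseteq B$ keeps every instance with $a(x)\ge\gamma$ and none with $a(x)<-2\rho$. Then $Y(\langle F,\Phi(B')\rangle-2)\ge1$.*

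*Proof* Let $f(x)=T_r(1+a(x)/\rho)^2\ge0$, where $T_r$ is the Chebyshev polynomial.

If $Y=-1$, every argument of $T_r$ on $B'$ lies in $[-1,1]$, so $f\le1$ on $B'$. If $Y=1$, some instance of $B'$ has $f\ge4m^2$, because $T_r(1+\nu)\ge2^{r\sqrt\nu-1}$ for $0\le\nu\le1$. The average of $f$ over $B'$ is then at least 4.

The coefficients of $T_r$ have absolute sum at most $3^r$. So those of $f$, as a polynomial in $\langle w,x\rangle$, have absolute sum at most $(9/\rho)^p$. Each power $\langle w,x\rangle^j$ with $j\le p$ has norm at most $2^{p/2}$ in the space of the instance kernel. Take $F$ to be the vector representing $f$. □

**NSK (complete, convex)** With $\rho=1$ we may take $B'=B$. The bags are then linearly separable with margin $m^{-O(1/\sqrt\gamma)}$. The kernel perceptron learns them in time $\mathrm{poly}(d/\epsilon)\,m^{O(1/\sqrt\gamma)}$.

Large-margin classification can also be done with a number of queries and an inverse tolerance polynomial in $1/\epsilon$ and the inverse margin. This follows from the SQ perceptron of Blum et al. (1998) after a random projection (Arriaga and Vempala 2006). The same exponent thus holds in the SQ model.

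### 3.3 A hybrid approach

**Proposition 2** *Let $\gamma\le\rho\le1$ and $b=\sqrt{\rho/\gamma}\,\log(2/\rho)$. There is a learner that uses $(m^b/\epsilon)^{O(1)}$ bags and time $\mathrm{poly}(d)\,(m^b/\epsilon)^{O(1/\rho^2)}$.*

*Proof* Let $M=2((13/\rho)^{2p}+4)=m^{O(b)}$. Draw $N=O((M/\epsilon)\log(M/\epsilon))$ training bags, and put $\delta=1/(10N)$. Independently draw $O((4m/\delta)^{8/\rho^2})$ guesses as in Lemma 1. For each guess, delete from every bag the instances with $a'(x)<-\rho$, and run the NSK perceptron for at most $M$ updates. Choose the best resulting classifier on a fresh validation sample.

With probability $0.9$, some guess satisfies (1). For the first such guess, with probability $0.9$ all pruned training bags satisfy the hypothesis of Proposition 1. The perceptron then reaches consistency within $M$ updates. By the compression bound (Floyd and Warmuth 1995), its error is at most $\epsilon/2$ with probability $0.95$.

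Validation succeeds with probability $0.95$ using $O(\epsilon^{-2}\rho^{-2}\log(mN))$ further bags. □

The time exponent is $O(b/\rho^2)=O(\gamma^{-2}b^{-3}\log^4(2/\gamma))$, as shown in Table 1.

## 4 Can any statistical query learner do better?

**Theorem 1** *There are constants $c,C>0$ such that the following holds. Let $b\ge1$ and $d\ge\gamma^{-2}\log m$. Suppose an SQ learner with tolerance $m^{-b}$ learns every distribution of strong margin $\gamma$ to error $1/4$, using at most $N$ queries.*

*(i) If $b\log(2b)\le c/\sqrt\gamma$ and $m\ge(2b)^C$, then $N\ge m^{\,c/(\gamma b\log^2(2b))}$.*

*(ii) If $\gamma\le2^{-20b}/20$ and $m\ge2^{30}$, then $N\ge m^{\,2^{-40b}/(200\gamma^2)}$.*

The idea is to let a bag list all acceptable values of a table determined by the example and a hidden key. The hyperplane recognizes the true table. A code keeps the listed tables far apart, which preserves the margin. The dual of the code hides the key.

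### 4.1 Hiding a key

For a nonempty $U\subseteq\{\pm1\}^n$ and $S\subseteq[n]$, write $\widehat U(S)=\mathbb E_{u\in U}\prod_{i\in S}u_i$.

Fix two such sets $U_{+1},U_{-1}$ and an integer $R\ge1$. A *key* is an array $y\in\{\pm1\}^{n\times R}$. It defines a distribution $D_y$ as follows. Choose $Y\in\{\pm1\}$, $\sigma\in[R]^n$ and $u\in U_Y$ uniformly. Put $x_i=u_iy_{i,\sigma_i}$, and output $(\sigma,x,Y)$.

This is the pattern construction of Sherstov (2011). Our use of hypercontractivity follows Feldman et al. (2018).

**Lemma 2** *Let $q\ge2$, $b\ge1$ and $m\ge3$. Suppose that for both labels $Y$ and all $S\ne\emptyset$,*

$$|\widehat{U_Y}(S)|\,\big((q-1)/R\big)^{|S|/2}\le m^{-2b}.$$

*Suppose an SQ algorithm with tolerance $m^{-b}$ predicts $Y$ from $(\sigma,x)$ with error at most $1/4$, with probability $2/3$, under every $D_y$. Then it makes at least $m^{b(q-1)}$ queries.*

*Proof* Let $D_0$ make $\sigma,x,Y$ independent and uniform. Fix a query $\phi$ and a label $Y$. Let $\widehat\phi_\sigma(S)$ be the Fourier coefficients of $x\mapsto\phi(\sigma,x,Y)$. The difference between the expectations of $\phi$ under $D_y$ and $D_0$, conditional on $Y$, is

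$$g_Y(y)=\mathbb E_\sigma\sum_{S\ne\emptyset}\widehat\phi_\sigma(S)\,\widehat{U_Y}(S)\prod_{i\in S}y_{i,\sigma_i}.$$

For $\pi\in[R]^S$, the coefficient of $\prod_{i\in S}y_{i,\pi_i}$ is

$$\widehat{U_Y}(S)\,R^{-|S|}\;\mathbb E\big[\widehat\phi_\sigma(S)\mid\sigma_S=\pi\big].$$

The hypercontractive inequality states that $\|g\|_q^2\le\sum_A(q-1)^{|A|}\widehat g(A)^2$ for $q\ge2$ (O'Donnell 2014). Together with Jensen's inequality and Parseval's identity, it gives

$$\|g_Y\|_q^2\le\sum_{S\ne\emptyset}\Big(\frac{q-1}R\Big)^{|S|}\widehat{U_Y}(S)^2\;\mathbb E_\sigma\widehat\phi_\sigma(S)^2\le m^{-4b}.$$

Average over $Y$ and apply Markov's inequality. We obtain $|\mathbb E_{D_y}\phi-\mathbb E_{D_0}\phi|\le m^{-b}$ for all but a fraction $m^{-bq}$ of the keys.

Now fix the algorithm's random choices and answer its $N$ queries according to $D_0$. Let $h$ be its output, and treat $Yh(\sigma,x)$ as one more query. This query has expectation 0 under $D_0$.

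For all but a fraction $(N+1)m^{-bq}$ of the keys, all answers are valid and $\mathbb E_{D_y}[Yh]\le m^{-b}<1/2$. For those keys, $h$ has error greater than $1/4$. Averaging over the random choices gives $(N+1)m^{-bq}\ge2/3$. Since $m^b\ge3$, the bound follows. □

### 4.2 Learners with polynomial data

*Proof of Theorem 1(ii)* Put $n=2\lfloor\log m\rfloor\ge60$. Choose a uniformly random $(n/2)\times n$ matrix $H$ over $\mathbb F_2$, and let $e_1$ be the first unit vector. We require two properties:

1. Every nonzero $e$ with $He\in\{0,e_1\}$ has weight greater than $n/10$.
2. Every nontrivial combination of the rows of $H$ has weight greater than $n/10$.

At most $2^{0.47n}$ vectors have weight at most $n/10$. A union bound shows that one of the properties fails with probability at most $3\cdot2^{-0.03n}<1$. Fix a matrix with both. It has full rank by property 2.

Identify $\mathbb F_2^n$ with $\{\pm1\}^n$. Let $U_{+1}=\ker H$ and $U_{-1}=H^{-1}(e_1)$. Let $R=\lfloor1/(100\gamma^2)\rfloor$.

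Write $\bar x\in\mathbb R^{n\times R}$ for the array with $x_i$ in position $(i,\sigma_i)$ and zeros elsewhere. For each $t\in U_{+1}$, multiply row $i$ of $\bar x$ by $t_i/\sqrt n$. These $2^{n/2}\le m$ unit vectors form the bag. The dimension is $nR\le\gamma^{-2}\log m$.

Use the hyperplane $w=y/\sqrt{nR}$, $w_0=-0.9/\sqrt R$. The instance indexed by $t$ has score

$$\big(\langle u,t\rangle/n-0.9\big)/\sqrt R.$$

This equals $0.1/\sqrt R$ if $t=u$. Otherwise it is below $-0.1/\sqrt R$, by property 1. Since $u\in U_{+1}$ exactly when $Y=1$, the bags have strong margin $\gamma$.

By property 2, $\widehat{U_Y}(S)=0$ for $0<|S|\le n/10$. Take $q=1+2^{-40b}R$, which is at least 2 by the assumption on $\gamma$. For larger $S$,

$$\big((q-1)/R\big)^{|S|/2}\le2^{-2bn}\le m^{-2b}.$$

The bag is a function of $(\sigma,x)$, so Lemma 2 applies. Since $R\ge1/(200\gamma^2)$, it gives the stated bound. □

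### 4.3 Learners with more data

For part (i), each table entry summarizes $T$ bits of the key at a cost of only $O(\log T)$ bits. A hyperplane can compare such tables after squaring. The squaring step also appears in Klivans and Sherstov (2009) and Williams (2018).

**Lemma 3** *Let $x=(x_1,\dots,x_L)$ and $y=(y_1,\dots,y_L)$, where $x_j,y_j\in\mathbb R^{TR}$, $\|x_j\|^2\le T$ and $\|y_j\|^2\le TR$. Put $z_j=\langle x_j,y_j\rangle$. For $t\in[-T,T]^L$, there are vectors $X(x,t)$ and $W(y)$ in the unit ball of dimension $L(TR+1)^2$ such that*

$$\langle W(y),X(x,t)\rangle=-\frac{\|z-t\|^2}{4T^2RL}.$$

*Proof* Let $\tilde x_j=(x_j,-t_j/\sqrt T)$ and $\tilde y_j=(y_j,\sqrt T)$. Then $\langle\tilde x_j,\tilde y_j\rangle=z_j-t_j$, while $\|\tilde x_j\|^2\le2T$ and $\|\tilde y_j\|^2\le2TR$. Take

$$X=\frac{(\tilde x_j\otimes\tilde x_j)_{j\le L}}{2T\sqrt L},\qquad W=-\frac{(\tilde y_j\otimes\tilde y_j)_{j\le L}}{2TR\sqrt L}.\qquad\square$$

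With offset $w_0=\Delta/(8T^2RL)$, the table $t=z$ has score $w_0$. Every table with $\|z-t\|^2\ge\Delta$ has score at most $-w_0$.

Split $u\in\{\pm1\}^n$, where $n=Ts$, into $s$ blocks of length $T$. Let $z(u)\in\mathbb Z^s$ be the vector of block sums.

**Lemma 4** *Let $T\ge8$ and $s\ge110$. There are a prime $Q$ and a homomorphism $h:\mathbb Z^s\to\mathbb Z_Q$ such that:*

*(a) every nonzero $e$ with $h(e)\in\{0,1\}$ satisfies $\|e\|^2>s/1000$;*

*(b) the sets $U_{+1}=\{u:h(z(u))=0\}$ and $U_{-1}=\{u:h(z(u))=1\}$ are nonempty, and $|\widehat{U_Y}(S)|\le e^{-n/100}$ for all $S\ne\emptyset$.*

*Proof* Choose a prime $Q\in[e^{0.04s},2e^{0.04s}]$, so that $Q\ge80$. Let $h(e)=\sum_jv_je_j$, with independent uniform $v_j\in\mathbb Z_Q$.

The number of integer vectors of squared norm at most $s/1000$ is at most

$$e^{7s/1000}\Big(\sum_{i\in\mathbb Z}e^{-7i^2}\Big)^s\le e^{0.01s}.$$

Each nonzero one is nonzero modulo $Q$, so its image under $h$ is uniform. Thus (a) fails with probability at most $2e^{-0.03s}$.

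Call an angle *good* if it is within $\pi/8$ of an odd multiple of $\pi/4$. The sine and cosine of a good angle are both at most $\cos(\pi/8)$ in absolute value.

For $k\not\equiv0\pmod Q$, the angles $\theta_{kj}=2\pi kv_j/Q$ are independent. Each is good with probability at least $1/2-4/Q\ge0.45$. By Hoeffding's inequality, fewer than $s/4$ are good with probability at most $e^{-0.08s}$. A union bound over $k$ gives at most $2e^{-0.04s}$.

The two failure probabilities sum to less than 1. Fix $v$ satisfying (a) and having at least $s/4$ good angles for every nonzero $k$.

For uniform $u\in\{\pm1\}^n$ and any $S$, the expectation

$$\mathbb E_u\Big[e^{2\pi\mathrm ik\,h(z(u))/Q}\prod_{i\in S}u_i\Big]$$

factors over the coordinates. A coordinate in block $j$ contributes $\cos\theta_{kj}$ or $\mathrm i\sin\theta_{kj}$. For $k\ne0$, the modulus is therefore at most

$$\lambda=\cos(\pi/8)^{n/4}\le e^{-0.019n}.$$

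Expand the indicator of $U_Y$ in the characters of $\mathbb Z_Q$. This gives

$$\Big|\,Q\,\mathbb E_u\Big[\mathbf 1_{U_Y}(u)\prod_{i\in S}u_i\Big]-\mathbf 1[S=\emptyset]\,\Big|\le Q\lambda\le2e^{-0.014n},$$

where we used $s\le n/8$. Taking $S=\emptyset$ shows that $U_Y$ is nonempty. For other $S$, division gives $|\widehat{U_Y}(S)|\le Q\lambda/(1-Q\lambda)\le e^{-n/100}$, since $n\ge880$. □

*Proof of Theorem 1(i)* Let $T$ be the least positive integer with $T\ge400b\ln(2T+1)$. Then $T\ge8$ and $T=O(b\log(2b))$. Set

$$s=\Big\lfloor\frac{\ln m}{\ln(2T+1)}\Big\rfloor,\qquad R=\Big\lfloor\frac1{8000\gamma T^2}\Big\rfloor,\qquad n=Ts.$$

For suitable $c$ and $C$, the assumptions give $R\ge1$ and $s\ge110$. Also $n\ge200b\ln m$. Take $h$ and $U_{\pm1}$ from Lemma 4.

Form $\bar x$ from $(\sigma,x)$ as in Sect. 4.2. Split both $\bar x$ and the key $y$ into $s$ blocks of $T$ rows. The blockwise inner products are exactly $z(u)$. Using Lemma 3 with $L=s$, define

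$$B(\sigma,x)=\big\{X(\bar x,t):\ t\in\{-T,\dots,T\}^s,\ h(t)=0\big\}.$$

This bag is nonempty and has at most $(2T+1)^s\le m$ instances. Its dimension is $s(TR+1)^2\le\gamma^{-2}\log m$.

The table $z(u)$ is listed exactly when $Y=1$. Every listed $t\ne z(u)$ has $h(z(u)-t)\in\{0,1\}$, so its squared distance from $z(u)$ exceeds $s/1000$. The hyperplane $W(y)$ with offset $1/(8000T^2R)$ therefore gives strong margin at least $\gamma$.

Finally, $|\widehat{U_Y}(S)|\le e^{-n/100}\le m^{-2b}$ for $S\ne\emptyset$. Lemma 2 with $q=R+1$ yields

$$N\ge m^{bR}\ge m^{\,b/(16000\gamma T^2)}.$$

Substituting the bound on $T$ completes the proof. □

**Corollary 1** *There are constants $c_1,\gamma_0,C>0$ such that the following holds for $\gamma\le\gamma_0$, $m\ge\gamma^{-C}$ and $d\ge\gamma^{-2}\log m$. Put $b=c_1/(\sqrt\gamma\log(1/\gamma))$. Every SQ learner with error $1/4$ makes at least $m^b$ queries or has tolerance below $m^{-b}$.*

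*The same holds for learning intersections of $m$ halfspaces, where each example lies in the unit ball at distance at least $\gamma$ from every bounding hyperplane.*

*Proof* For small $c_1$ and $\gamma_0$, this $b$ satisfies the assumptions of Theorem 1(i). Run its proof with $R=1$, which only increases the margin and gives $N\ge m^b$.

For the second statement, exchange the roles of key and example. The example is $W(x)$. The halfspaces are

$$\{\omega:\langle X(y,t),\omega\rangle+1/(8000T^2)<0\},\qquad t\in\{-T,\dots,T\}^s,\ h(t)=0.$$

The blockwise inner products are unchanged. So the example lies in their intersection exactly when $Y=-1$, with the same margin. Lemma 2 applies as before. □

Klivans and Servedio (2008) learn such intersections in time $\mathrm{poly}(d/\epsilon)\,(\gamma^{-1}\log m)^{O(\log m/\sqrt\gamma)}$. For SQ learners, Corollary 1 shows that both factors of the exponent $\log m/\sqrt\gamma$ are needed, up to $\log(1/\gamma)$.

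## 5 Beyond statistical queries

Like parity functions, the distributions of Sect. 4 can be learned by Gaussian elimination, which is not an SQ algorithm. A bound for all algorithms needs a different construction.

We use the learning with errors (LWE) problem of Regev (2009). Let $q$ be the least prime exceeding $n^2$, and let $\mathbf s\in\mathbb Z_q^n$ be a uniform secret. An LWE sample is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$. Here $\mathbf a$ is uniform and $e$ is a rounded Gaussian of standard deviation $n$.

**Assumption 1** There is no $\kappa>0$ and randomized algorithm running in time $2^{n^{1-\kappa}}$ that, for all large $n$, distinguishes LWE samples from uniform ones with advantage $1/2$. The algorithm may draw as many samples as its time allows.

**Theorem 2** *Under Assumption 1, for all constants $\eta,C>0$, no learner achieves error $1/4$ in time*

$$2^{\gamma^{-C}}\,(md)^{\gamma^{-1/2+\eta}}$$

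*for all $d,m$ and all sufficiently small $\gamma$. The time includes evaluation of the output classifier.*

The proof lists in a bag the possible messages of the Merlin–Arthur protocol for inner products (Aaronson and Wigderson 2009). That protocol has been used similarly for nearest-neighbor problems (Rubinstein 2018; Chen 2020).

*Proof* We may assume $\eta<1/2$ and $C\ge1$. Put $T=\lceil n^{1/(4C)}\rceil$ and $s=\lceil n/T\rceil$. Choose a prime $p\in(nq^2,2nq^2]$, and let $\ell=\lceil\log p\rceil$.

Represent $\mathbf a$ and $\mathbf s$ by integers in $[0,q)$, and arrange each in a $T\times s$ array padded with zeros. Let $A_i$ and $S_i$ be the polynomials of degree less than $s$ over $\mathbb F_p$ whose values at $1,\dots,s$ are the respective $i$th rows. Then $P=\sum_iA_iS_i$ has degree at most $2s-2$. Moreover, $\sum_{j\le s}P(j)$, represented in $[0,p)$, equals the integer $\langle\mathbf a,\mathbf s\rangle$.

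There are $L=4s\ell^2$ triples $(\xi,\alpha,\beta)$ with $\xi\in[4s]$ and $0\le\alpha,\beta<\ell$. For each, let $x_{\xi\alpha\beta}\in\{0,1\}^T$ hold bit $\alpha$ of $A_1(\xi),\dots,A_T(\xi)$. Let $y_{\xi\alpha\beta}$ hold bit $\beta$ of $S_1(\xi),\dots,S_T(\xi)$. Their inner products form a table $z$ satisfying

$$P(\xi)=\sum_{\alpha,\beta}2^{\alpha+\beta}z_{\xi\alpha\beta}\pmod p.$$

Given a sample $(\mathbf a,c)$, draw a uniform label $Y$. Set $c'=c$ if $Y=1$, and $c'=c+\lfloor q/2\rfloor$ otherwise. Call $t\in\{0,\dots,T\}^L$ *acceptable* if:

1. the values $\sum_{\alpha,\beta}2^{\alpha+\beta}t_{\xi\alpha\beta}$, for $\xi\in[4s]$, agree with a polynomial $P_t$ of degree at most $2s-2$ over $\mathbb F_p$; and
2. the representative of $\sum_{j\le s}P_t(j)$ in $[0,p)$ is at distance less than $q/4$ from $c'$ modulo $q$.

Apply Lemma 3 with $R=1$. The bag contains $X(x,t)$ for every acceptable $t$, and also for $t=(-1,\dots,-1)$. It can be computed from $(\mathbf a,c')$.

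Suppose the sample is an LWE sample with $|e|<q/5$. If $Y=1$, then $z$ is acceptable. If $Y=-1$, then $P$ violates condition 2, so every acceptable $t$ has $P_t\ne P$. These polynomials differ at $2s$ or more of the $4s$ points, so $\|z-t\|^2\ge2s$. The extra table satisfies the same inequality.

The hyperplane $W(y)$ with offset $1/(16T^2\ell^2)$ thus has margin $1/(16T^2\ell^2)$. Rounding coordinates toward zero to $O(\log n)$ bits preserves half of this. The parameters are

$$\gamma=\frac1{32T^2\ell^2},\qquad\log m=O\Big(\frac nT\log^3n\Big),\qquad d=\mathrm{poly}(n).$$

The logarithm of the assumed learning time is at most

$$\big(n^{1/2}+nT^{-2\eta}\big)\,\mathrm{polylog}\,n.$$

Constructing a bag takes time $(T+1)^L\mathrm{poly}(n)$. The total time is therefore at most $2^{n^{1-\kappa}}$ for some $\kappa>0$. Each error violates $|e|<q/5$ with probability $e^{-\Omega(n^2)}$, so with probability $1-o(1)$ none does.

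Run the learner up to its time bound and test its output on 1000 fresh bags. Accept if the observed error is at most $3/8$. On LWE samples, this accepts with probability at least $0.6$. On uniform samples, $Y$ is independent of the bag, and it accepts with probability at most $0.01$. This contradicts Assumption 1. □

For comparison, a short reduction shows that a learner required to return a hyperplane cannot benefit from extra data. Diakonikolas et al. (2019) prove related bounds for agnostic learning with a margin.

**Proposition 3** *Under the randomized exponential time hypothesis, no learner that outputs an instance hyperplane runs in time $f(\gamma)(md/\epsilon)^{o(1/\gamma^2)}$, for any computable $f$.*

*Proof* The hypothesis excludes finding a $k$-clique in an $N$-vertex graph in time $f(k)N^{o(k)}$ (Chen et al. 2006). Use unit vectors $e_{iv}$, for $i\in[k]$ and vertices $v$. For each $i$, make $\{e_{iv}\}_v$ a positive bag. For $i\ne j$ and vertices $u,v$ that are equal or nonadjacent, make $\{(e_{iu}+e_{jv})/2\}$ a negative bag.

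A hyperplane positive at two points is positive at their midpoint. So any consistent hyperplane yields a clique. Conversely, a clique $v_1,\dots,v_k$ gives margin $\gamma=1/(4\sqrt k)$, using $w=\sum_ie_{iv_i}/\sqrt k$ and $w_0=-3\gamma$.

Run the learner on the uniform distribution over these bags, with $\epsilon$ below the reciprocal of their number, and check its output. □

## 6 Conclusion

For SQ learners with small margins, large bags and sufficient dimension, the two families of MI methods lie at opposite ends of a tradeoff between data and time. With a fixed polynomial amount of data, hyperplane search has the optimal exponent $\Theta(\gamma^{-2})$. With unrestricted data, the NSK has the optimal exponent $\gamma^{-1/2}$ up to a logarithmic factor. Under Assumption 1, no algorithm improves that exponent by a fixed power of $\gamma$.

We have not removed the logarithmic factor or closed the gap in the middle row of Table 1. For learners with unrestricted output, the bound for polynomial data is proved only in the SQ model. Our results also do not determine the complexity of learning from bags of constant size.

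## References

Aaronson, S., & Wigderson, A. (2009). Algebrization: a new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1).

Alman, J., Patel, S., & Servedio, R. (2026). Learning functions of halfspaces. Preprint.

Andrews, S., Tsochantaridis, I., & Hofmann, T. (2003). Support vector machines for multiple-instance learning. In *NIPS*.

Arriaga, R., & Vempala, S. (2006). An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63.

Auer, P., Long, P., & Srinivasan, A. (1997). Approximating hyper-rectangles: learning and pseudo-random sets. In *STOC*.

Blum, A., Frieze, A., Kannan, R., & Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22.

Bun, M., & Juvekar, M. (2026). UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.

Chen, J., Huang, X., Kanj, I., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72.

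Chen, L. (2020). On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16.

Diakonikolas, I., Kane, D., & Manurangsi, P. (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*.

Diakonikolas, I., Kane, D., & Ren, L. (2025). Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*.

Dietterich, T., Lathrop, R., & Lozano-Pérez, T. (1997). Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89.

Diochnos, D., Sloan, R., & Turán, G. (2012). On multiple-instance learning of halfspaces. *Information Processing Letters*, 112.

Doran, G., & Ray, S. (2014). A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. *Machine Learning*, 97.

Feldman, V., Perkins, W., & Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47.

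Floyd, S., & Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21.

Gärtner, T., Flach, P., Kowalczyk, A., & Smola, A. (2002). Multi-instance kernels. In *ICML*.

Goel, S., & Klivans, A. (2019). Learning neural networks with two nonlinear layers in polynomial time. In *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

Klivans, A., & Servedio, R. (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74.

Klivans, A., & Sherstov, A. (2007). Unconditional lower bounds for learning intersections of halfspaces. *Machine Learning*, 69.

Klivans, A., & Sherstov, A. (2009). Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

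Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56.

Rubinstein, A. (2018). Hardness of approximate nearest neighbor search. In *STOC*.

Sabato, S., & Tishby, N. (2012). Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13.

Sherstov, A. (2011). The pattern matrix method. *SIAM Journal on Computing*, 40.

Tiegel, S. (2024). Improved hardness results for learning intersections of halfspaces. In *COLT*.

Williams, R. (2018). On the difference between closest, furthest, and orthogonal pairs. In *SODA*.
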